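\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\support}{\boldsymbol{s}}
\newcommand{\defsymbol}{\stackrel{\mathrm{def}}{=}}
\newcommand{\MEC}[1][\alpha,\beta]{\operatorname{MEC}_{#1}}
\newcommand{\EMD}{\operatorname{EMD}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{Maximal polarization under Minimal Effort to Consensus (MEC) in every dimension}
\author{Claude}
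\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aranda et al.\ proved that their measure $\MEC$, with $\alpha,\beta\ge1$, is maximized on $[0,1]$ by two equal groups at the endpoints. We solve the corresponding problem in Euclidean space of any dimension $d$, for all $\alpha,\beta\ge1$. Among finitely supported distributions of given mass and diameter, the maximizers consist of equal groups at the vertices of a regular simplex. The number of groups is determined explicitly by $d$ and the ratio $(\alpha-1)/\beta$, with ties at threshold values. For $d\ge2$, two groups are optimal exactly when this ratio is at least $\log(4/3)/(2\log(3/2))\approx0.355$. We also find the best bounds valid for all norms and for all metrics and, on $[0,1]$, the exact maximum of MEC at each Earth Mover's Distance from the extremal distribution.
\end{abstract}

\section{Introduction}

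People rarely disagree about one question only. Voters take positions on several issues at once, and the members of a council divide a budget among several uses. In such settings three or more camps can all be equally far from one another, which cannot happen on a line. It is then no longer clear that a society split in half is the most polarized one. The answer matters for the interpretation of a polarization measure, and it is needed whenever scores are to be reported as a fraction of their maximum.

We study this question for the \emph{Minimal Effort to Consensus} (MEC) of Aranda, D\'iaz, Narv\'aez, Palamidessi, Pinz\'on, Valencia, and Vargas~\cite{mec}. If $\pi(x)$ is the mass of the group with opinion $x$, then
\[
\MEC(\pi)=\inf_y\sum_x\pi(x)^\alpha\dist(x,y)^\beta,\qquad\alpha,\beta\ge1.
\]
The exponents represent identification and alienation in the sense of Esteban and Ray~\cite{er}. The main theorem of~\cite{mec} (Theorem~9 there) says that MEC is a \emph{polarization measure} on $[0,1]$: it vanishes at consensus, and for a given total mass it is greatest when half of the population is at each endpoint. The extension to other metric spaces is left open in that paper.

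For $\alpha=1$, MEC is an optimally centered moment, and the Euclidean problem has been solved by Lim and McCann~\cite{lm}. At fixed diameter, the maximizers in $\Reals^d$ have $d+1$ equal groups. However, MEC satisfies the first Esteban--Ray axiom only when $\alpha>1$~\cite{mec}. In that range two effects compete. Additional camps lengthen the way to a compromise, but they are smaller and so identify less strongly. The effort is also no longer linear in the masses, so the minimax argument of~\cite{lm} does not apply.

We resolve this competition for all $\alpha,\beta\ge1$. As in~\cite{mec}, all distributions have finite support. Our results fall into four parts.

\paragraph{The most polarized distributions.}
Our main result (Theorem~\ref{th:main}) is that a distribution of mass $M$ and diameter $D>0$ in Euclidean $\Reals^d$ satisfies
\[
\MEC(\pi)\le M^\alpha D^\beta\max_{2\le k\le d+1}k^{1-\alpha}\Bigl(\frac{k-1}{2k}\Bigr)^{\beta/2}.
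\]
Equality holds exactly when $\pi$ consists of $k$ equal groups at mutual distance $D$, for some $k$ attaining the maximum. The case $d=1$ gives the theorem of~\cite{mec}, and the case $\alpha=1$ is the moment bound of~\cite{lm}.

\paragraph{A Ratio Principle.}
On a bounded convex opinion space, the maximizers of MEC depend on the two parameters only through
\[
\tau\defsymbol\frac{\alpha-1}{\beta}
\]
(Theorem~\ref{th:ratio}). This takes the place of the minimax argument, and lets us work with whichever $\beta$ suits the geometry.

\paragraph{Exact thresholds.}
Let $\lambda_2=\log(4/3)/\log(3/2)\approx0.7095$. In each dimension $d\ge2$, MEC is a polarization measure on all compact convex Euclidean sets if and only if $\tau\ge\lambda_2/2$. If every norm is allowed, the condition becomes $\tau\ge\lambda_2$. For all compact metric spaces it becomes $\beta=1$ and $\alpha\ge1+\lambda_2$ (Theorem~\ref{th:thresholds}).

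\paragraph{A quantitative form on the interval.}
On $[0,1]$ we determine the largest value of MEC at each Earth Mover's Distance (EMD) from the extremal distribution (Theorem~\ref{th:profile}). This sharpens the theorem of~\cite{mec} in its own setting.

Section~\ref{sec:prelim} sets up opinion spaces. Section~\ref{sec:structural} presents the Ratio Principle, and Section~\ref{sec:main} the sharp bounds. Section~\ref{sec:applications} derives the thresholds and a geometric consequence. Section~\ref{sec:interval} returns to the interval, and Section~\ref{sec:conclusion} discusses related work. The arguments are outlined in the text and given in full in the appendices.

\section{Preliminaries}\label{sec:prelim}

An \emph{opinion space} is a metric space $(X,\dist)$ with at least two points. The next three definitions carry those of~\cite{mec} over to this setting.

\begin{definition}[Opinion Distributions and MEC]
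An \emph{opinion distribution} is a function $\pi:X\to\Reals_{\ge0}$ whose support $\support(\pi)$ is finite and non-empty. Each point of the support is a \emph{group}, and $\pi$ is a \emph{consensus} if it has one group. The \emph{mass} of $\pi$ is $\sum_x\pi(x)$, and its \emph{diameter} is that of $\support(\pi)$. For $\alpha,\beta\ge1$,
\[
\MEC(\pi)\defsymbol\inf_{y\in X}\sum_{x\in\support(\pi)}\pi(x)^\alpha\dist(x,y)^\beta.
\]
The sum is the \emph{effort} at $y$. For $S\subseteq X$, we write $\Dset_1(S)$ for the distributions of mass $1$ supported in $S$. The point $y$ always ranges over all of $X$.
\end{definition}

Multiplying all masses by $M$ multiplies MEC by $M^\alpha$, so in proofs we take the mass to be $1$.

\begin{definition}[Extremal Distributions]
For $k\ge2$, a distribution is \emph{$k$-extremal} if it has exactly $k$ groups, with equal masses and equal pairwise distances. If $X$ is compact, a distribution is \emph{extremal} if it is $2$-extremal and has the same diameter as $X$.
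\end{definition}

\begin{definition}[Polarization Measure]\label{def:pol}
A non-negative function of distributions on a compact opinion space $X$ is a \emph{polarization measure on $X$} if it vanishes at every consensus, and every extremal distribution maximizes it among distributions of the same mass.
\end{definition}

Several results require that compromises between two opinions be available. We use Takahashi's notion of convexity~\cite{takahashi}.

\begin{definition}[Convex Opinion Space]\label{def:convex}
An opinion space $X$ is \emph{convex} if for all $y,z\in X$ and $t\in[0,1]$ there is $v\in X$ such that
\[
\dist(x,v)\le(1-t)\dist(x,y)+t\dist(x,z)\qquad\text{for all }x\in X.
\]
\end{definition}

Convex subsets of normed spaces have this property. So do \emph{Hadamard spaces}, that is, complete CAT(0) spaces, which include Hilbert spaces, hyperbolic spaces and complete metric trees~\cite{sturm}.

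\section{Structural Properties of Maximal MEC}\label{sec:structural}

\subsection{A Ratio Principle}

For $\tau\ge0$, $\beta\ge1$ and $\pi\in\Dset_1(X)$, put
\begin{equation}\label{eq:N}
N_{\tau,\beta}(\pi)\defsymbol\MEC[1+\tau\beta,\beta](\pi)^{1/\beta}
=\inf_{y\in X}\Bigl(\sum_{x\in\support(\pi)}\pi(x)\bigl[\pi(x)^\tau\dist(x,y)\bigr]^\beta\Bigr)^{1/\beta}.
\end{equation}
Whenever $\alpha$ and $\tau$ appear together, they are related by $\alpha=1+\tau\beta$. The expression under the infimum is a power mean, so $N_{\tau,\beta}(\pi)$ is non-decreasing in $\beta$. The following lemma says that whatever is lost by lowering $\beta$ to $1$ can be recovered by redistributing mass among the existing groups.

\begin{restatable}[Reweighting]{lemma}{reweighting}\label{lem:reweight}
Let $X$ be convex, $\tau\ge0$, $\beta>1$ and $\pi\in\Dset_1(X)$. There is $\rho\in\Dset_1(\support(\pi))$ such that $N_{\tau,\beta}(\pi)\le N_{\tau,1}(\rho)$, with strict inequality unless $\rho=\pi$.
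\end{restatable}

The masses of $\rho$ are chosen so that its effort function is proportional to the linear part of the effort of $\pi$ at the optimum, with the distances as variables. Combining the lemma with monotonicity in $\beta$ gives the following.

\begin{restatable}[Ratio Principle]{theorem}{ratioPrinciple}\label{th:ratio}
Let $X$ be convex, let $S\subseteq X$ be non-empty and bounded, and let $\tau\ge0$. The number
\[
R_\tau(S)\defsymbol\sup_{\pi\in\Dset_1(S)}N_{\tau,\beta}(\pi)
\]
is the same for all $\beta\ge1$. So is the set, possibly empty, of distributions that attain it.
\end{restatable}

Letting $\beta$ tend to infinity relates $R_\tau$ to a weighted radius.

\begin{restatable}[Weighted Radius]{corollary}{weightedRadius}\label{cor:radius}
Let $X$ be convex, let $\tau\ge0$, and let $\sigma\in\Dset_1(X)$ have support $T$. Then
\[
\inf_{y\in X}\max_{x\in T}\sigma(x)^\tau\dist(x,y)\le R_\tau(T).
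\]
\end{restatable}

\subsection{The Number of Groups}

Corollary~\ref{cor:radius} is a statement about intersections of balls. In finite dimension we can therefore use Helly's theorem, as in a classical proof of Jung's theorem (see~\cite{dgk}).

\begin{restatable}[Reduction to $d+1$ Groups]{lemma}{fewGroups}\label{lem:helly}
Let $X$ be a convex subset of a $d$-dimensional normed space, let $\tau\ge0$ and $\beta\ge1$, and suppose that $\pi\in\Dset_1(X)$ is not a consensus. There is $T\subseteq\support(\pi)$ with $2\le|T|\le d+1$ and
\[
N_{\tau,\beta}(\pi)\le\Bigl(\sum_{x\in T}\pi(x)\Bigr)^{\tau}R_\tau(T).
\]
\end{restatable}

In particular, if $\alpha>1$, a maximizer of MEC on such a space has at most $d+1$ groups, whatever the shape of the space.

\section{The Most Polarized Distributions}\label{sec:main}

The proof in~\cite{mec} pushes whole groups away from the optimal consensus point towards the endpoints of the interval. In higher dimension there is no pair of endpoints to aim for, and an outward push may increase the diameter. We instead keep the opinions fixed and vary the masses.

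\subsection{Equal Groups}

For $\lambda\ge0$ and integers $n\ge2$, define
\[
\varphi_\lambda(k)\defsymbol\frac{k-1}{k^{1+\lambda}},\qquad
c_n(\lambda)\defsymbol\max_{k\in\{2,\dots,n\}}\varphi_\lambda(k).
\]
We call $k\in\{2,\dots,n\}$ \emph{$(\lambda,n)$-optimal} if it attains this maximum. The optimal values are governed by the thresholds
\[
\lambda_1\defsymbol\infty,\qquad
\lambda_k\defsymbol\frac{\log\bigl(k^2/(k^2-1)\bigr)}{\log\bigl((k+1)/k\bigr)}\quad(k\ge2).
\]

\begin{restatable}[Optimal Number of Groups]{lemma}{optimalNumber}\label{lem:number}
For $k\ge2$ we have $1/k<\lambda_k<1/(k-1)$. The $(\lambda,n)$-optimal integers are:
\begin{enumerate}
\item $\min\{k,n\}$, if $\lambda_k<\lambda<\lambda_{k-1}$;
\item $\min\{k,n\}$ and $\min\{k+1,n\}$, if $\lambda=\lambda_k$;
\item $n$, if $\lambda=0$.
\end{enumerate}
\end{restatable}

For $\lambda>0$, the function $\varphi_\lambda$ peaks at $1+1/\lambda$, which is usually not an integer. One might therefore expect the best population to imitate a fractional number of groups, with several equal groups and one smaller one. The next inequality excludes this.

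\begin{restatable}[Equal Groups]{lemma}{equalGroups}\label{lem:equal}
Let $\lambda\ge0$ and $n\ge2$. Let $p_1,\dots,p_n\ge0$ have sum $1$, and put $w_i=p_i^{1+\lambda}$ and $W=\sum_iw_i$. Then
\[
W-\frac1W\sum_{i=1}^nw_i^2\le c_n(\lambda).
\]
Equality holds if and only if the non-zero $p_i$ are equal and their number is $(\lambda,n)$-optimal.
\end{restatable}

For $\lambda>0$, first- and second-order conditions show that a maximizer has at most one group smaller than the others. A calculation in one variable then shows that such a group cannot occur.

\subsection{Euclidean Opinion Spaces}

We can now state the main theorem.

\begin{restatable}[Maximal Polarization]{theorem}{mainTheorem}\label{th:main}
Let $\alpha,\beta\ge1$ and $\tau=(\alpha-1)/\beta$. Let $\pi$ be an opinion distribution on $X$ with mass $M$ and diameter $D>0$.
\begin{enumerate}
\item If $X$ is a convex subset of Euclidean $\Reals^d$, then
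\begin{equation}\label{eq:main}
\MEC(\pi)\le M^\alpha D^\beta\max_{2\le k\le d+1}k^{1-\alpha}\Bigl(\frac{k-1}{2k}\Bigr)^{\beta/2}.
\end{equation}
Equality holds if and only if $\pi$ is $k$-extremal for a $(2\tau,d+1)$-optimal $k$.
\item If $X$ is a Hadamard space and $\pi$ has at most $n$ groups, then~\eqref{eq:main} holds with $n$ in place of $d+1$. Equality is possible only if $\pi$ is $k$-extremal for a $(2\tau,n)$-optimal $k$.
\end{enumerate}
\end{restatable}

The maximum in~\eqref{eq:main} equals $(c_{d+1}(2\tau)/2)^{\beta/2}$. Since $\Reals^d$ contains $k$ equidistant points for every $k\le d+1$, the bound is attained in $\Reals^d$ for all $\alpha$, $\beta$ and $d$.

The proof has three steps. Lemma~\ref{lem:helly} leaves at most $d+1$ groups. The Ratio Principle allows us to take $\beta=2$, where the effort is controlled by the pairwise squared distances. Bounding each distance by $D$ leaves the expression of Lemma~\ref{lem:equal}, with $\lambda=2\tau$.

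Lemma~\ref{lem:number} gives the number of groups in a maximizer. The first cases, with rounded endpoints and for $d\ge5$, are the following.
\begin{center}
\begin{tabular}{cc}
\toprule
ratio $\tau=(\alpha-1)/\beta$ & number of groups\\
\midrule
above $0.355$ & 2\\
between $0.205$ and $0.355$ & 3\\
between $0.145$ and $0.205$ & 4\\
between $0.112$ and $0.145$ & 5\\
\bottomrule
\end{tabular}
\end{center}
For $\alpha=1$ each new dimension adds a group. For $\alpha>1$ both the number of groups and the maximal value are independent of $d$ once $d$ is large enough.

\begin{example}
Take $\alpha=3/2$, $\beta=2$ and $M=D=1$, so that $\tau=1/4$. The $k$-extremal distributions with $k=2,3,4$ have MEC equal to
\[
2^{-5/2}\approx0.1768,\qquad3^{-3/2}\approx0.1925,\qquad3/16=0.1875.
\]
By Theorem~\ref{th:main}, in every dimension $d\ge2$ the only maximizers are three equal groups at the vertices of an equilateral triangle. \qed
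\end{example}

\subsection{General Opinion Spaces}

In an arbitrary metric space we can ask everyone to join the largest group. In a convex space the Ratio Principle improves the resulting estimate, because it suffices to apply it at $\beta=1$. Both bounds are sharp.

Let $\Delta_d=\{y\in\Reals_{\ge0}^{d+1}:\sum_iy_i=1\}$, with the total variation distance $\frac12\sum_i|y_i-z_i|$. Up to translation, this is a convex subset of a $d$-dimensional normed space. Its points can be read as divisions of a budget among $d+1$ uses.

\begin{restatable}[General Metrics and Norms]{theorem}{generalSpaces}\label{th:general}
Let $\alpha,\beta\ge1$ and $\tau=(\alpha-1)/\beta$. Let $\pi$ be an opinion distribution on $X$ with mass $M$, diameter $D>0$ and at most $n$ groups. Then $\MEC(\pi)\le CM^\alpha D^\beta$, where
\begin{enumerate}
\item $C=c_n(\alpha-1)$ if $X$ is any opinion space;
\item $C=c_n(\tau)^\beta$ if $X$ is convex;
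\item $C=c_{d+1}(\tau)^\beta$ if $X$ is a convex subset of a $d$-dimensional normed space.
\end{enumerate}
These constants are attained on $n$ equidistant points, on $\Delta_{n-1}$, and on $\Delta_d$, respectively.
\end{restatable}

\section{Theoretical Applications}\label{sec:applications}

\subsection{When MEC Is a Polarization Measure}

The sharp bounds tell us how far the main theorem of~\cite{mec} remains true with two groups as the maximizer.

\begin{restatable}[Two-Group Thresholds]{theorem}{thresholds}\label{th:thresholds}
Let $\alpha,\beta\ge1$, $d\ge2$ and $\lambda_2=\log(4/3)/\log(3/2)$. Then $\MEC$ is a polarization measure
\begin{enumerate}
\item on every compact convex subset of Euclidean $\Reals^d$ if and only if $\alpha\ge1+\lambda_2\beta/2$;
\item on every compact convex subset of every $d$-dimensional normed space if and only if $\alpha\ge1+\lambda_2\beta$;
\item on every compact opinion space if and only if $\beta=1$ and $\alpha\ge1+\lambda_2$.
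\end{enumerate}
The first equivalence also holds for the class of compact Hadamard spaces, and the second for the class of compact convex opinion spaces.
\end{restatable}

\begin{example}
The pair $(\alpha,\beta)=(2,1.15)$ is selected in~\cite{mec} for its agreement with expert judgments. It has $\tau\approx0.870>\lambda_2$, so it gives a polarization measure on every compact convex opinion space. The pair $(2,2)$ has $\tau=1/2$. It gives a polarization measure on every compact convex Euclidean set, but not on $\Delta_2$. \qed
\end{example}

These thresholds concern whole classes of spaces. On a particular space no restriction may be needed, as the interval shows. The convex spaces that behave like the interval have a simple description.

\begin{restatable}[Spaces with a Center]{proposition}{centered}\label{prop:center}
Let $X$ be a compact convex opinion space of diameter $D$. Then $\MEC$ is a polarization measure on $X$ for all $\alpha,\beta\ge1$ if and only if some point of $X$ is within distance $D/2$ of every point of $X$.
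\end{restatable}

The condition holds for centrally symmetric compact convex subsets of normed spaces, and so for the cube $[0,1]^d$ under any norm.

\subsection{Balls of Unequal Radii}

Jung's theorem~\cite{jung} says that closed balls of radius $\sqrt{d/(2d+2)}$ in $\Reals^d$ have a common point if their centers are within distance $1$ of each other. Theorem~\ref{th:main} yields a version in which each group has its own tolerance.

\begin{restatable}[Unequal Radii]{corollary}{unequalRadii}\label{cor:jung}
Let $x_1,\dots,x_n$ be distinct points of Euclidean $\Reals^d$ with pairwise distances at most $1$, and let $s,r_1,\dots,r_n>0$. If
\[
\sum_{i=1}^nr_i^{-s}\le J\defsymbol\min_{2\le k\le d+1}k\Bigl(\frac{2k}{k-1}\Bigr)^{s/2},
\]
then the closed balls with centers $x_i$ and radii $r_i$ have a common point. No larger constant depending only on $s$ and $d$ has this property.
\end{restatable}

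\section{Distance from the Extremal Distribution}\label{sec:interval}

Now let $X=[0,1]$, and let $\pi^*$ have mass $1/2$ at each endpoint. For $\pi\in\Dset_1(X)$, Theorem~1 of~\cite{mec} gives $\MEC[1,1](\pi)=\frac12-\EMD(\pi,\pi^*)$. For other parameters, the inequality $\MEC(\pi)\le\MEC(\pi^*)$ does not say how much polarization is lost at a given distance from $\pi^*$. We determine the least possible loss.

For $0<A\le1/2$, let $h(A)^\beta$ be the MEC of masses $A$ and $1-A$ placed at $0$ and $1$. Minimizing $A^\alpha y^\beta+(1-A)^\alpha(1-y)^\beta$ gives
\[
h(A)=\begin{cases}
A^\alpha&\text{if }\beta=1,\\
\bigl(A^{-\kappa}+(1-A)^{-\kappa}\bigr)^{-(\beta-1)/\beta}&\text{if }\beta>1,\text{ where }\kappa=\frac{\alpha}{\beta-1}.
\end{cases}
\]
Put $h(0)=H(0)=0$ and, for $0<m\le1/2$,
\[
H(m)\defsymbol m\max_{m\le A\le1/2}\frac{h(A)}{A}.
\]

\begin{restatable}[Maximal MEC at a Given EMD]{theorem}{profile}\label{th:profile}
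For all $\alpha,\beta\ge1$ and $\delta\in[0,1/2]$,
\[
\max\bigl\{\MEC(\pi):\pi\in\Dset_1([0,1]),\ \EMD(\pi,\pi^*)=\delta\bigr\}=H\bigl(\tfrac12-\delta\bigr)^\beta.
\]
The function $H$ is concave and strictly increasing, and $H(1/2)^\beta=\MEC(\pi^*)$. If $\alpha\le\beta$, then $H=h$.
\end{restatable}

The proof cuts the population in two at each point of the interval, bounds the effort of each cut by $h$, and averages over the cuts.

\begin{example}
For $\alpha=\beta=2$ and $\delta=\EMD(\pi,\pi^*)$, the bound $1/8$ of~\cite{mec} improves to
\[
\MEC[2,2](\pi)\le\frac18\cdot\frac{(1-4\delta^2)^2}{1+4\delta^2}.
\]
Masses $\frac12-\delta$ and $\frac12+\delta$ at the endpoints give equality. \qed
\end{example}

\section{Conclusions and Related Work}\label{sec:conclusion}

At fixed mass and diameter, the Euclidean populations that resist consensus most are made of equal, equidistant groups. The two-group maximizer of~\cite{mec} is the first member of this family. It remains optimal beyond the line exactly when identification is strong enough relative to alienation.

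The closest earlier work concerns $\alpha=1$. Lim and McCann~\cite{lm} show that the largest optimally centered moment on a compact Euclidean set is determined by its circumradius, and that regular simplices with $d+1$ vertices are the maximizers at given diameter. Their results contain the compact Euclidean case $\tau=0$ of Theorem~\ref{th:ratio} and the case $\alpha=1$ of Theorem~\ref{th:main}(1). We use them only for the equality statement in that case. Pass~\cite{pass} extends their minimax approach to metric spaces and derives from it Jung's theorem under upper curvature bounds. For $\alpha=1$, Theorem~\ref{th:general}(3) corresponds to Bohnenblust's bound $d/(d+1)$ on the ratio of circumradius to diameter~\cite{bohnenblust}. What is new in these theorems is the range $\alpha>1$. Probability vectors with one entry smaller than the rest, which arise in the proof of Lemma~\ref{lem:equal}, are familiar as extremizers from the work of Harremo\"es and Tops\o e on entropy and the index of coincidence~\cite{ht}.

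For pairwise measures, Huremovi\'c and Ozkes~\cite{ho} extend the Esteban--Ray axioms to networks. The axioms single out one identification exponent, and the resulting measure is maximized by two equal groups at the greatest distance. Theorem~\ref{th:thresholds} answers the corresponding maximality question for MEC.

We have not determined the best constants for a fixed non-Euclidean norm, such as an $\ell^p$ norm, nor an analogue of Theorem~\ref{th:profile} in higher dimension. For the first question, the Ratio Principle shows that a single value of $\beta$ suffices.

\newpage
\appendix
\begin{center}
{\LARGE\bfseries Appendix}
\end{center}

\section{Proofs for Structural Properties of Maximal MEC}

\subsection{Proof of Lemma~\ref{lem:reweight}}

\reweighting*
\begin{proof}
If $\pi$ is a consensus, take $\rho=\pi$. Otherwise let $x_1,\dots,x_n$ be its groups, with $n\ge2$, and put $p_i=\pi(x_i)>0$ and $N=N_{\tau,\beta}(\pi)$.

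\proofpart{Distance vectors}
Let $U\subseteq\Reals_{\ge0}^n$ be the closure of
\[
\{r\in\Reals^n:\text{there is }y\in X\text{ with }r_i\ge\dist(x_i,y)\text{ for all }i\}.
\]
By Definition~\ref{def:convex}, $U$ is convex. If $f$ is continuous on $\Reals_{\ge0}^n$ and non-decreasing in each coordinate, then
\begin{equation}\label{eq:U}
\inf_Uf=\inf_{y\in X}f\bigl(\dist(x_1,y),\dots,\dist(x_n,y)\bigr).
\end{equation}
The function $\Phi(r)=\sum_ip_i^{1+\tau\beta}r_i^\beta$ has compact sublevel sets in $U$, so it has a minimizer $r\in U$. By~\eqref{eq:U}, $\Phi(r)=N^\beta$. Since $r_1+r_2\ge\dist(x_1,x_2)>0$, we have $N>0$. Put $u_i=p_i^\tau r_i/N$, so that
\begin{equation}\label{eq:u}
\sum_ip_iu_i^\beta=1.
\end{equation}

\proofpart{Linearization}
As $\beta>1$, the function $\Phi$ is continuously differentiable on $\Reals_{\ge0}^n$, with
\[
\partial_i\Phi(r)=\beta N^{\beta-1}p_i^{1+\tau}u_i^{\beta-1}.
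\]
Since $U$ is convex, $\nabla\Phi(r)\cdot(r'-r)\ge0$ for all $r'\in U$. Using~\eqref{eq:u}, we obtain
\begin{equation}\label{eq:linear}
\min_{r'\in U}\sum_ip_i^{1+\tau}u_i^{\beta-1}r_i'=\sum_ip_i^{1+\tau}u_i^{\beta-1}r_i=N.
\end{equation}

\proofpart{The new masses}
Set
\[
\gamma=\frac{\beta-1}{1+\tau},\qquad Z=\sum_ip_iu_i^\gamma>0,\qquad\rho(x_i)=\frac{p_iu_i^\gamma}{Z}.
\]
Then $\rho\in\Dset_1(\support(\pi))$ and $\rho(x_i)^{1+\tau}=p_i^{1+\tau}u_i^{\beta-1}/Z^{1+\tau}$. By~\eqref{eq:U} and~\eqref{eq:linear},
\[
N_{\tau,1}(\rho)=N/Z^{1+\tau}.
\]
Since $0<\gamma<\beta$, the map $t\mapsto t^{\gamma/\beta}$ is strictly concave. Jensen's inequality and~\eqref{eq:u} give $Z\le1$, with equality only if every $u_i$ equals $1$. In that case $\rho=\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ratio}}

\ratioPrinciple*
\begin{proof}
Fix $\beta>1$. For $\pi\in\Dset_1(S)$, let $\rho\in\Dset_1(S)$ be given by Lemma~\ref{lem:reweight}. Together with the power mean inequality, the lemma gives
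\[
N_{\tau,1}(\pi)\le N_{\tau,\beta}(\pi)\le N_{\tau,1}(\rho).
\]
Hence $N_{\tau,1}$ and $N_{\tau,\beta}$ have the same supremum on $\Dset_1(S)$. It is at most the diameter of $S$. By the first inequality, every maximizer of $N_{\tau,1}$ maximizes $N_{\tau,\beta}$. If $\pi$ maximizes $N_{\tau,\beta}$, then the second inequality is an equality. Thus $\rho=\pi$, and $\pi$ maximizes $N_{\tau,1}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:radius}}

\weightedRadius*
\begin{proof}
Let $L$ be the left-hand side and $\mu=\min_{x\in T}\sigma(x)>0$. For each $y$, keep only the term of~\eqref{eq:N} with the largest bracket. This gives $\mu^{1/\beta}L\le N_{\tau,\beta}(\sigma)\le R_\tau(T)$ for every $\beta\ge1$. Now let $\beta\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:helly}}

\fewGroups*
\begin{proof}
Let $N=N_{\tau,\beta}(\pi)>0$. For $x\in\support(\pi)$, the set
\[
B_x=\{y\in X:\pi(x)^\tau\dist(x,y)<N\}
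\]
is convex and contains $x$. These sets have no common point, because the effort at such a point would be less than $N^\beta$.

Helly's theorem says that a finite family of convex subsets of $\Reals^d$ with empty intersection has a subfamily of at most $d+1$ members with empty intersection~\cite{dgk}. Let $T$ index such a subfamily. Each $B_x$ is non-empty, so $|T|\ge2$. Put $P=\sum_{x\in T}\pi(x)$, and let $\sigma$ be the restriction of $\pi/P$ to $T$. Every $y\in X$ lies outside some $B_x$ with $x\in T$, so
\[
\max_{x\in T}\sigma(x)^\tau\dist(x,y)\ge N/P^\tau.
\]
Corollary~\ref{cor:radius} gives $N/P^\tau\le R_\tau(T)$.
\end{proof}

\section{Proofs for The Most Polarized Distributions}

\subsection{Proof of Lemma~\ref{lem:number}}

\optimalNumber*
\begin{proof}
For $k\ge2$,
\begin{equation}\label{eq:quotient}
\frac{\varphi_\lambda(k+1)}{\varphi_\lambda(k)}
=\frac{k^2}{k^2-1}\Bigl(\frac{k}{k+1}\Bigr)^\lambda
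=\Bigl(\frac{k+1}{k}\Bigr)^{\lambda_k-\lambda}.
\end{equation}
For $\lambda>0$, the only critical point of $t\mapsto(t-1)/t^{1+\lambda}$ on $(1,\infty)$ is $1+1/\lambda$. Taking $\lambda=\lambda_k$ and applying Rolle's theorem gives $k<1+1/\lambda_k<k+1$, which is the stated estimate. Thus $\lambda_k$ decreases strictly to $0$, and the three cases follow from~\eqref{eq:quotient}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equal}}

\equalGroups*
\begin{proof}
If $\lambda=0$, the claim is that $\sum_ip_i^2\ge1/n$, with equality only for the uniform vector. This is the Cauchy--Schwarz inequality. Assume $\lambda>0$ and put $\theta=1/(1+\lambda)\in(0,1)$.

\proofpart{Setup}
For non-zero $v\in\Reals_{\ge0}^n$, define
\[
G(v)=\frac{(\sum_iv_i)^2-\sum_iv_i^2}{(\sum_iv_i)\,(\sum_iv_i^\theta)^{1/\theta}}.
\]
Since $\sum_iw_i^\theta=1$, the quantity to be bounded is $G(w)$. The function $G$ is continuous and invariant under scaling, so it attains its maximum. At a vector with exactly $k$ non-zero entries, all equal, its value is $\varphi_\lambda(k)$. It therefore suffices to show that the non-zero entries of every maximizer are equal.

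Suppose that $q$ is a maximizer for which this fails. Scale it to have sum $1$, and omit its zero entries from now on. Put $Q=\sum_iq_i^2<1$ and $V=\sum_iq_i^\theta$. On positive vectors with sum $1$,
\[
\log G(v)=\log\Bigl(1-\sum_iv_i^2\Bigr)-\frac1\theta\log\sum_iv_i^\theta.
\]

\proofpart{There are only two values}
By the Lagrange multiplier rule, $\psi(q_i)$ does not depend on $i$, where
\[
\psi(t)=\frac{2t}{1-Q}+\frac{t^{\theta-1}}{V}\qquad(t>0).
\]
This function is strictly convex. Hence the entries of $q$ take exactly two values $b<a$, and $\psi(b)=\psi(a)$ implies $\psi'(b)<0$.

\proofpart{The smaller value occurs once}
If two entries equal $b$, replace them by $b+\varepsilon$ and $b-\varepsilon$. Then $\log G$ changes by
\[
-\frac{2\varepsilon^2}{1-Q}-\frac{(\theta-1)b^{\theta-2}\varepsilon^2}{V}+O(\varepsilon^4)
=-\psi'(b)\,\varepsilon^2+O(\varepsilon^4).
\]
This is positive for small $\varepsilon\ne0$, contradicting maximality. So $q$ is proportional to $(1,\dots,1,t_0)$, with $m\ge1$ ones and $t_0=b/a\in(0,1)$.

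\proofpart{The smaller value cannot occur}
For $0<t\le1$, put
\[
g(t)=G(1,\dots,1,t)=\frac{m(m-1+2t)}{(m+t)(m+t^\theta)^{1/\theta}}.
\]
Then
\[
\frac{g'(t)}{g(t)}=\frac{m+1}{(m-1+2t)(m+t)}-\frac{1}{mt^{1-\theta}+t}.
\]
Both denominators are positive, so $g'(t)$ has the sign of
\[
\chi(t)=(m+1)(mt^{1-\theta}+t)-(m-1+2t)(m+t).
\]
The function $\chi$ is strictly concave, and $\chi(1)=(m+1)^2-(m+1)^2=0$. Since $t_0$ is an interior maximum of $g$, also $\chi(t_0)=0$. Therefore $\chi>0$ on $(t_0,1)$. It follows that $g(1)>g(t_0)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We use two known results. The first is the variance inequality~\cite[Propositions~4.3 and~4.4]{sturm}. Given points $x_i$ of a Hadamard space and finitely many weights $w_i\ge0$ with sum $W>0$, there is a point $b$ such that, for all $z$,
\[
\sum_iw_i\dist(x_i,z)^2\ge\sum_iw_i\dist(x_i,b)^2+W\dist(z,b)^2.
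\]
In a convex Euclidean set this holds with equality, with $b$ the weighted mean. Taking $z=x_j$, multiplying by $w_j$ and summing over $j$ gives, in both settings,
\begin{equation}\label{eq:variance}
\inf_{y\in X}\sum_iw_i\dist(x_i,y)^2\le\frac1{2W}\sum_{i\ne j}w_iw_j\dist(x_i,x_j)^2.
\end{equation}

The second is the theorem of Lim and McCann~\cite[Theorem~1.10 and Example~1.11]{lm}. If $\beta\ge1$ and $\mu$ is a probability measure on $\Reals^d$ whose support has diameter at most $D$, where $D>0$, then
\[
\inf_{y\in\Reals^d}\int|x-y|^\beta\,d\mu(x)\le D^\beta\Bigl(\frac{d}{2d+2}\Bigr)^{\beta/2}.
\]
Equality holds only if $\mu$ is uniform on the $d+1$ vertices of a regular simplex of diameter $D$.

\mainTheorem*
\begin{proof}
Assume $M=1$. Since $k^{1-\alpha}=k^{-\tau\beta}$,
\begin{equation}\label{eq:value}
k^{1-\alpha}\Bigl(\frac{k-1}{2k}\Bigr)^{\beta/2}=\Bigl(\frac{\varphi_{2\tau}(k)}2\Bigr)^{\beta/2}.
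\end{equation}
Write $K_n=D\sqrt{c_n(2\tau)/2}$. Then~\eqref{eq:main} says that $N_{\tau,\beta}(\pi)\le K_{d+1}$.

\proofpart{1. At most $n$ groups}
Let $X$ be a Hadamard space or a convex Euclidean set. Let $T\subseteq X$ be a non-empty set of at most $n$ points $x_i$, with diameter at most $D$. For $\sigma\in\Dset_1(T)$, put $w_i=\sigma(x_i)^{1+2\tau}$ and $W=\sum_iw_i$. By~\eqref{eq:variance} and Lemma~\ref{lem:equal}, with zero entries added if $|T|<n$,
\begin{equation}\label{eq:chain}
\begin{aligned}
N_{\tau,2}(\sigma)^2
&\le\frac1{2W}\sum_{i\ne j}w_iw_j\dist(x_i,x_j)^2\\
&\le\frac{D^2}{2}\Bigl(W-\frac1W\sum_iw_i^2\Bigr)\le K_n^2.
\end{aligned}
\end{equation}
By Theorem~\ref{th:ratio},
\begin{equation}\label{eq:RT}
R_\tau(T)\le K_n.
\end{equation}
If $\pi$ has at most $n$ groups, we may take $T=\support(\pi)$, and we obtain $N_{\tau,\beta}(\pi)\le K_n$.

Suppose that equality holds. Then $\pi$ maximizes $N_{\tau,\beta}$ on $\Dset_1(T)$, so Theorem~\ref{th:ratio} gives $N_{\tau,2}(\pi)=K_n$. Thus all the inequalities in~\eqref{eq:chain} are equalities for $\sigma=\pi$. The second forces all distances between groups to be $D$. By Lemma~\ref{lem:equal}, the third forces the masses to be equal and their number to be $(2\tau,n)$-optimal.

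This proves part~(2). With $n=d+1$, it also proves the inequality and the necessity of the equality condition in part~(1) when $\pi$ has at most $d+1$ groups.

\proofpart{2. More than $d+1$ groups}
Let $X$ be a convex subset of Euclidean $\Reals^d$, and suppose that $\pi$ has more than $d+1$ groups. We show that~\eqref{eq:main} is strict.

If $\alpha>1$, take $T$ from Lemma~\ref{lem:helly}. It is a proper subset of $\support(\pi)$, so $P=\sum_{x\in T}\pi(x)<1$. Since $\tau>0$, inequality~\eqref{eq:RT} gives
\[
N_{\tau,\beta}(\pi)\le P^\tau K_{d+1}<K_{d+1}.
\]
If $\alpha=1$, the strict inequality follows from the theorem of Lim and McCann. The infima over $X$ and over $\Reals^d$ agree, because projecting $y$ onto the convex hull of $\support(\pi)$ does not increase its distance to any group.

\proofpart{3. The value at a $k$-extremal distribution}
Let $\pi$ be $k$-extremal in a convex Euclidean set, with groups $x_1,\dots,x_k$ and centroid $b\in X$. Every $x_i$ is at distance $D\sqrt{(k-1)/(2k)}>0$ from $b$. Hence the effort function is differentiable at $b$, and its gradient is a multiple of $\sum_i(b-x_i)=0$. By convexity, $b$ minimizes the effort, and
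\[
\MEC(\pi)=D^\beta k^{1-\alpha}\Bigl(\frac{k-1}{2k}\Bigr)^{\beta/2}.
\]
By~\eqref{eq:value}, this is the right-hand side of~\eqref{eq:main} when $k$ is $(2\tau,d+1)$-optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

\generalSpaces*
\begin{proof}
Assume $M=1$.

\proofpart{Upper bounds}
Let $x_i$ be the groups of $\pi$, and put $w_i=\pi(x_i)^\alpha$ and $W=\sum_iw_i$. Evaluate the effort at a largest group. Since $\sum_iw_i^2\le W\max_iw_i$, Lemma~\ref{lem:equal} gives
\[
\MEC(\pi)\le D^\beta\bigl(W-\max_iw_i\bigr)
\le D^\beta\Bigl(W-\frac1W\sum_iw_i^2\Bigr)\le D^\beta c_n(\alpha-1).
\]
This is~(1). Now let $X$ be convex, and let $T$ be a non-empty set of at most $n$ points with diameter at most $D$. Applying~(1) with parameters $(1+\tau,1)$ to the distributions in $\Dset_1(T)$ gives $R_\tau(T)\le Dc_n(\tau)$. Taking $T=\support(\pi)$ proves~(2), by Theorem~\ref{th:ratio}. Taking $T$ from Lemma~\ref{lem:helly}, and $d+1$ in place of $n$, proves~(3).

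\proofpart{Sharpness}
Let $X$ consist of $n$ points at mutual distance $1$. The uniform distribution on $k$ of them has MEC equal to $(k-1)k^{-\alpha}=\varphi_{\alpha-1}(k)$. An optimal $k$ gives equality in~(1).

The vertices $e_i$ of $\Delta_d$ are at mutual distance $1$, and $\dist(e_i,y)=1-y_i$ for $y\in\Delta_d$. Let $\pi$ be uniform on $e_1,\dots,e_k$. Since $\sum_{i\le k}(1-y_i)\ge k-1$, Jensen's inequality shows that the effort at any $y\in\Delta_d$ satisfies
\begin{equation}\label{eq:budget}
k^{-\alpha}\sum_{i\le k}(1-y_i)^\beta\ge k^{1-\alpha}\Bigl(\frac{k-1}{k}\Bigr)^\beta=\varphi_\tau(k)^\beta.
\end{equation}
An optimal $k$ gives equality in~(3), and in~(2) when $d=n-1$.
\end{proof}

\section{Proofs for Theoretical Applications}

MEC vanishes at every consensus, so only the second condition of Definition~\ref{def:pol} needs to be checked. Let $X$ be compact with diameter $D$, and let $\pi^*$ be an extremal distribution of mass $1$, supported on $\{x,x'\}$. The triangle inequality and convexity of $t^\beta$ give $\dist(x,y)^\beta+\dist(x',y)^\beta\ge2(D/2)^\beta$ for all $y$. Hence
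\begin{equation}\label{eq:two}
\MEC(\pi^*)\ge2^{1-\alpha-\beta}D^\beta
=\varphi_\tau(2)^\beta D^\beta
=\Bigl(\frac{\varphi_{2\tau}(2)}2\Bigr)^{\beta/2}D^\beta.
\end{equation}
If $X$ is convex, equality holds, because Definition~\ref{def:convex} with $t=1/2$ provides a midpoint of $x$ and $x'$.

\subsection{Proof of Theorem~\ref{th:thresholds}}

\thresholds*
\begin{proof}
By Lemma~\ref{lem:number}, if $\lambda\ge\lambda_2$ then $c_n(\lambda)=\varphi_\lambda(2)$ for all $n$. If $\lambda<\lambda_2$, then $\varphi_\lambda(3)>\varphi_\lambda(2)$.

\proofpart{Sufficiency}
For the three classes and their stated extensions, apply Theorem~\ref{th:main}, Theorem~\ref{th:general}(2) and Theorem~\ref{th:general}(1), respectively. The relevant values of $\lambda$ are $2\tau$, $\tau$ and $\alpha-1$, and each is at least $\lambda_2$ under the corresponding hypothesis. In each case every distribution of mass $1$ has MEC at most $2^{1-\alpha-\beta}D^\beta$, where in the third case we use $\beta=1$. By~\eqref{eq:two}, every extremal distribution is a maximizer.

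\proofpart{Necessity}
If $2\tau<\lambda_2$, let $X$ be a solid equilateral triangle. This is a compact convex subset of $\Reals^d$ and a Hadamard space. By Step~3 of the proof of Theorem~\ref{th:main}, the uniform distribution on its vertices has larger MEC than an extremal distribution. This proves~(1).

If $\tau<\lambda_2$, let $X=\Delta_d$. By~\eqref{eq:budget} and the equality in~\eqref{eq:two}, the uniform distribution on three vertices has larger MEC than an extremal distribution. This proves~(2).

Finally, suppose that $\MEC$ is a polarization measure on every compact opinion space. By~(2), $\alpha\ge1+\lambda_2\beta>1$, so it remains to exclude $\beta>1$. Assume $\beta>1$, let $X=\{0,\frac12,1\}$, and let $\pi_\varepsilon$ have masses $\frac12-\varepsilon$ and $\frac12+\varepsilon$ at $0$ and $1$. For the extremal distribution $\pi_0$, the effort at $\frac12$ is $2^{1-\alpha-\beta}$, which is less than the effort $2^{-\alpha}$ at either endpoint. By continuity, for small $\varepsilon\ge0$,
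\[
\MEC(\pi_\varepsilon)=2^{-\beta}\bigl[(\tfrac12-\varepsilon)^\alpha+(\tfrac12+\varepsilon)^\alpha\bigr].
\]
Since $\alpha>1$, this exceeds $\MEC(\pi_0)$ when $\varepsilon>0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:center}}

\centered*
\begin{proof}
Suppose that $z\in X$ is within $D/2$ of every point. Let $\tau\ge0$ and $\pi\in\Dset_1(X)$, and let $p$ be the largest mass of a group. If $p\le1/2$, evaluating the effort at $z$ gives $N_{\tau,1}(\pi)\le p^\tau D/2\le2^{-1-\tau}D$. If $p>1/2$, evaluating it at the largest group gives $N_{\tau,1}(\pi)\le(1-p)^{1+\tau}D\le2^{-1-\tau}D$. Thus $R_\tau(X)\le2^{-1-\tau}D$. By Theorem~\ref{th:ratio} and~\eqref{eq:two}, extremal distributions are maximizers for all $\alpha,\beta\ge1$.

Conversely, suppose that $\MEC[1,1]$ is a polarization measure on $X$. Then $R_0(X)=D/2$. By Corollary~\ref{cor:radius} and compactness, any finitely many closed balls of radius $D/2$ in $X$ have a common point. By compactness again, all such balls have a common point.
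\end{proof}

\subsection{Proof of Corollary~\ref{cor:jung}}

\unequalRadii*
\begin{proof}
Take $X=\Reals^d$ and $T=\{x_1,\dots,x_n\}$. Put $\tau=1/s$, $V=\sum_ir_i^{-s}$ and $\sigma(x_i)=r_i^{-s}/V$. Then $\sigma(x_i)^\tau=1/(r_iV^\tau)$. By Theorem~\ref{th:main},
\[
R_\tau(T)\le\sqrt{c_{d+1}(2\tau)/2}=J^{-\tau}.
\]
The infimum in Corollary~\ref{cor:radius} is attained at some $y\in\Reals^d$. This point satisfies $|x_i-y|\le r_i(V/J)^\tau\le r_i$ for all $i$.

For sharpness, choose $k$ attaining $J$ and take $k$ points at mutual distance $1$. Balls around them with a common radius $r<\sqrt{(k-1)/(2k)}$ have no common point, and $kr^{-s}$ tends to $J$ as $r$ increases to this value.
\end{proof}

\section{Proof for Distance from the Extremal Distribution}

\profile*
\begin{proof}
By definition, $H\ge h$ and $H(1/2)^\beta=h(1/2)^\beta=\MEC(\pi^*)$.

\proofpart{The shape of $H$}
If $\beta=1$, then $H(m)=2^{1-\alpha}m$, and the claims about $H$ are immediate. Let $\beta>1$. The function $h$ is continuous on $[0,1/2]$. With $u=A/(1-A)$, differentiation gives
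\[
\eta(A)\defsymbol\frac{Ah'(A)}{h(A)}=\frac\alpha\beta\cdot\frac{1-u^{\kappa+1}}{1+u^\kappa}.
\]
Thus $\eta$ decreases strictly on $(0,1/2]$, from the limit $\alpha/\beta$ to $0$. Let $A_0=0$ if $\alpha\le\beta$. Otherwise let $A_0$ be the solution of $\eta(A_0)=1$.

The derivative of $h(A)/A$ has the sign of $\eta(A)-1$, so this ratio increases before $A_0$ and decreases after it. Hence $H=h$ on $[A_0,1/2]$. If $A_0>0$, then $H$ is linear on $[0,A_0]$, with slope $h(A_0)/A_0=h'(A_0)$. On $(A_0,1/2)$, the derivative $h'(A)=\eta(A)\cdot h(A)/A$ is a product of positive decreasing functions. So $H'$ is positive and non-increasing on $(0,1/2)$, and $H$ is concave and strictly increasing.

\proofpart{Upper bound}
Let $\pi$ have masses $p_i$ at $x_1<\dots<x_n$. Put $F(t)=\sum_{x_i\le t}p_i$ and $a(t)=\min\{F(t),1-F(t)\}$. On the line, the EMD between two probability distributions is the $L^1$ distance between their distribution functions~\cite{vallender}. Therefore
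\begin{equation}\label{eq:emd}
\EMD(\pi,\pi^*)=\int_0^1\bigl|F(t)-\tfrac12\bigr|\,dt=\frac12-\int_0^1a(t)\,dt.
\end{equation}
For $v\in\Reals^n$, define
\[
\|v\|=\min_{y\in\Reals}\Bigl(\sum_ip_i^\alpha|v_i-y|^\beta\Bigr)^{1/\beta}.
\]
This is the distance from $v$ to the constant vectors in a weighted $\ell^\beta$ norm, so it is a seminorm that vanishes on constant vectors. For $v=(x_1,\dots,x_n)$ the minimum is attained in $[0,1]$ and equals $\MEC(\pi)^{1/\beta}$.

For $1\le j<n$, let $v^{(j)}$ have its first $j$ entries equal to $0$ and the others equal to $1$. Since $\alpha\ge1$, we have $\sum_{i\le j}p_i^\alpha\le F(x_j)^\alpha$ and $\sum_{i>j}p_i^\alpha\le(1-F(x_j))^\alpha$. Hence $\|v^{(j)}\|\le h(a(x_j))$. The vector $(x_1,\dots,x_n)$ differs from $\sum_j(x_{j+1}-x_j)v^{(j)}$ by a constant vector. The triangle inequality, the bound $h\le H$ and Jensen's inequality now give
\[
\begin{aligned}
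\MEC(\pi)^{1/\beta}
&\le\sum_{j=1}^{n-1}(x_{j+1}-x_j)\,h(a(x_j))\\
&=\int_0^1h(a(t))\,dt\le H\Bigl(\int_0^1a(t)\,dt\Bigr).
\end{aligned}
\]
By~\eqref{eq:emd}, the last term is $H(\frac12-\delta)$ when $\EMD(\pi,\pi^*)=\delta$.

\proofpart{Attainment}
Let $m=\frac12-\delta$. If $m=0$, take a consensus. Otherwise choose $A\in[m,1/2]$ attaining the maximum that defines $H(m)$, and place masses $A$ and $1-A$ at $0$ and $m/A$. By~\eqref{eq:emd}, this distribution is at distance $\delta$ from $\pi^*$. Its MEC is $(m/A)^\beta h(A)^\beta=H(m)^\beta$.
\end{proof}

\end{document}
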